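\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\est}{\textnormal{est}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{|#1|_{\T}}
\DeclareMathOperator{\df}{def}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp thresholds for multi-reference alignment over $\SO(2)$ with a random Fourier support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA) over $\SO(2)$, a signal of bandwidth $B$ is estimated from noisy, randomly rotated copies. Drozatz, Bendory and Sharon showed that two moments suffice when neither the signal nor the rotation distribution has a vanishing Fourier coefficient. We determine how far the assumption on the signal can be relaxed when its Fourier support is random and the rotations have a density with non-vanishing coefficients. Let the expected number $m$ of active positive frequencies tend to infinity with $B$. Recovery from two moments has a sharp threshold at $m=(B\log B)^{1/3}$. We find the limiting probability in the critical window, and the threshold for every larger fixed number of moments. Above the threshold, sufficiently small phase errors are amplified, in root mean square, by a factor independent of $B$. Recovery from exact moments takes polynomial time, although frequency marching stalls far above the threshold. The proof also gives, for prime $N$, the sharp form of a theorem of Conlon and Gowers on Freiman homomorphisms of random subsets of $\Z_N$.
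\end{abstract}

\section{Introduction}
Let $x$ be a real signal on the circle with bandwidth $B$. We observe
\begin{equation}\label{eqn:mra}
 y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the rotations $g_i\in\SO(2)$ are drawn independently from an unknown distribution $\rho$, and the $\varepsilon_i$ are independent white Gaussian noise terms of known variance $\sigma^2$. The task is to find $x$ up to a rotation.

This multi-reference alignment (MRA) model is a simplified version of the reconstruction problem of cryo-electron microscopy (cryo-EM). At high noise its sample complexity scales as $\sigma^{2d}$, where $d$ is the number of moments needed to determine the signal~\cite{abbe,bnr,perry}. For uniform rotations and a generic signal, $d=3$. Drozatz, Bendory and Sharon~\cite{dbs} showed that non-uniform rotations allow $d=2$, and gave a frequency marching algorithm and a spectral algorithm. Both algorithms require all Fourier coefficients of the signal to be nonzero.

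We ask how many nonzero coefficients are really needed. Their location matters: if the active frequencies are those in $(B/2,B]$, two moments do not suffice (Appendix~\ref{app:moments}). To describe a typical location, we let each of the frequencies $1,\ldots,B$ be active independently with probability $m/B$. The values of the active coefficients are arbitrary. Section~\ref{sec:1D} treats signals, Section~\ref{sec:2D} treats images, and Section~\ref{sec:values} evaluates the thresholds. The longer proofs are in the appendices.

\textbf{Contribution.}
The guarantees for non-uniform MRA in~\cite{abbe,dbs,so3} concern non-vanishing or generic signals. For uniform rotations, specially chosen Fourier supports are known to raise the number of moments needed~\cite{bnr,perry}. Work on sparse MRA~\cite{gr,bms} assumes sparsity in the signal domain, where it serves as a helpful prior.

We show that, for a density $\rho$ with non-vanishing Fourier coefficients, two moments start to determine the signal at $m=(B\log B)^{1/3}$. Above this value the $\sigma^4$ sample complexity of~\cite{dbs} persists. Below it, order $\sigma^6$ observations are necessary. For $d$ moments the threshold is an explicit multiple of $(B\log B)^{1/(2d-1)}$. In each case we obtain the limiting probability of recovery and a stability constant that does not depend on $B$. We also show that frequency marching does not come close to these thresholds.

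The closest earlier work is in additive combinatorics. A Freiman homomorphism on a set $A$ is a map $\theta$ such that $\theta(a)+\theta(b)=\theta(a')+\theta(b')$ whenever $a+b=a'+b'$. Improving on Fiz Pontiveros~\cite{fiz}, Conlon and Gowers~\cite{cg} proved that, with high probability, all such maps on a random subset of $\Z_N$ of expected size $C(N\log N)^{1/3}$ extend to $\Z_N$. This is optimal up to the constant $C$, because sparser sets have elements that lie in no nontrivial additive quadruple. The exponent $1/3$ and this obstruction are therefore known. What we add is that the obstruction is asymptotically the only one, for relations of every fixed length, and that the conclusion is stable. Our proof does not use their theorem. For prime $N$ it shows that the sharp constant in their setting is $(2/3)^{1/3}$ (Theorem~\ref{thm:ZN}).

The main step enumerates the possible phases on a small part of the support and tests each possibility on the rest. This is in the spirit of exhaustive sampling~\cite{akk} and of fingerprints in the container method~\cite{bmsam,st}. We also use the self-correction argument of Blum, Luby and Rubinfeld~\cite{blr}. Treating large and small sets of errors separately follows the study of random simplicial complexes~\cite{lm}.

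\section{1-D MRA over $\SO(2)$}\label{sec:1D}
Write $x(\phi)=\sum_{|k|\le B}\hx[k]e^{\iota k\phi}$, with $\hx[-k]=\hx[k]^*$. A rotation by $\varphi$ multiplies $\hx[k]$ by $e^{-\iota k\varphi}$. Put $r[k]=\E e^{-\iota k\varphi}=2\pi\hrho[k]$. After the known contribution of the noise is removed, the moments of~\eqref{eqn:mra} are
\begin{equation}\label{eqn:moments}
 M_j[k_1,\ldots,k_j]=\hx[k_1]\cdots\hx[k_j]\,r[k_1+\cdots+k_j].
\end{equation}
We say that \emph{$d$ moments determine $x$} if, for every pair $(x',\rho')$ with the same $M_1,\ldots,M_d$, the signal $x'$ is a rotation of $x$. We consider two settings, and attach a length $L$ to each:
\begin{itemize}
\item[(N)] $\rho$ is a density with $r[k]\ne0$ for $|k|\le B$, $d\ge2$, and $L=2d$;
\item[(U)] $\rho$ is uniform, $d\ge3$, and $L=d$.
\end{itemize}

Let $[B]=\{1,\ldots,B\}$. The \emph{support} of $x$ is $A=\{k\in[B]:\hx[k]\ne0\}$, and $\bar A=A\cup(-A)\cup\{0\}$. A \emph{relation} is a tuple $(k_1,\ldots,k_L)\in\bar A^L$ with sum zero. A frequency $k\in A$ is \emph{isolated} if $k$ and $-k$ occur equally often in every relation.

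Let $\T=\R/\Z$, let $\tn{t}$ be the distance from $t$ to the nearest integer, and let $e(t)=e^{2\pi\iota t}$. We extend every function $\theta:A\to\T$ to $\bar A$ by $\theta(-k)=-\theta(k)$ and $\theta(0)=0$. Its size and its \emph{defect} are
\[
 \|\theta\|_A=\Big(\frac1{|A|}\sum_{k\in A}\tn{\theta(k)}^2\Big)^{1/2},\qquad
 \df\theta=\max_{\text{relations}}\tn{\theta(k_1)+\cdots+\theta(k_L)}.
\]
A function is \emph{trivial} if it has the form $k\mapsto k\alpha+\zeta$ on $A$, with $\alpha\in\T$, $\zeta\in\{0,\frac12\}$ and $L\zeta=0$ in $\T$. Here $\alpha$ represents a rotation, and $\zeta=\frac12$ represents a change of sign.

We call $A$ \emph{$K$-stable} if for every $\theta$ there is a trivial $\theta_0$ with
\begin{equation}\label{eqn:stable}
 \|\theta-\theta_0\|_A\le K\df\theta,
\end{equation}
and $\theta_0$ can be chosen with $\zeta=0$ whenever $\df\theta\le1/(K\sqrt{|A|})$. The next lemma, proven in Appendix~\ref{app:moments}, links these notions to the moments.

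\begin{lemma}\label{lem:moments}
In either setting, let $x$ have support $A$, with $|A|\ge2$. If $A$ is $K$-stable for some $K$, then $d$ moments determine $x$. If $A$ has an isolated frequency, they do not.
\end{lemma}

\subsection{The Threshold}
From now on, $A$ contains each element of $[B]$ independently with probability $p=m/B$. The length $L$ is fixed, $B\to\infty$, and $m=m(B)\le B$ tends to infinity. Logarithms are natural. Let $\ell=L-1$, and let $f$ be the density of a sum of $\ell$ independent uniform variables on $[-1,1]$. Define
\begin{equation}\label{eqn:lambda}
 \Lambda=\frac{(2m)^\ell}{\ell!\,B},\qquad
 \lambda=m\int_0^1e^{-\Lambda f(t)}\,dt,\qquad
 m_L=\frac12\Big(\frac{(\ell-1)!\,B\log B}{f(1)}\Big)^{1/\ell}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $L\ge3$ there is a constant $K=K(L)$ such that
\[
 \PP(A\text{ is $K$-stable})=e^{-\lambda}+o(1),\qquad
 \PP(A\text{ has an isolated frequency})=1-e^{-\lambda}+o(1).
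\]
For fixed $\epsilon>0$, we have $\lambda\to0$ if $m\ge(1+\epsilon)m_L$, and $\lambda\to\infty$ if $m\le(1-\epsilon)m_L$.
\end{theorem}

The proof occupies Appendices~\ref{app:isolated}--\ref{app:stable}. By Lemma~\ref{lem:moments}, with probability tending to one the support alone decides the matter: $d$ moments determine $x$ either for all admissible pairs $(x,\rho)$ with that support, or for none. For two moments the result reads as follows.

\begin{coro}\label{cor:two}
In setting \textup{(N)}, the probability that two moments determine $x$ tends to $1$ if $m\ge(1+\epsilon)(B\log B)^{1/3}$, and to $0$ if $m\le(1-\epsilon)(B\log B)^{1/3}$. If
\[
 m^3=B(\log B-2\log\log B+s)
\]
for a fixed $s\in\R$, it tends to $\exp(-3e^{-s/3})$.
\end{coro}
\begin{proof}
Here $\ell=3$ and $f(t)=(3-t^2)/8$ on $[0,1]$. With $z=m^3/B\to\infty$, Laplace's method at $t=1$ gives $\lambda\sim3me^{-z/3}/z=3B^{1/3}z^{-2/3}e^{-z/3}$.
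\end{proof}

\subsection{Sample Complexity}
The two alternatives of Theorem~\ref{thm:main} have the following statistical consequences, proven in Appendix~\ref{app:moments}.

\begin{prop}\label{prop:stat}
Consider setting \textup{(N)}, with $|A|\ge2$.
\begin{enumerate}
\item Let $A$ be $K$-stable. Suppose that $a^{-1}\le|\hx[k]|\le a$ on $A$, $|\hx[0]|\le a$, $|r[k]|\ge\eta$ for $|k|\le B$, and $\sigma\ge1$. There are a constant $C=C(d,a,K)$ and, for each $\beta\in(0,1)$, an estimator such that
\[
 \min_g\frac{\|\hx_\est-g\cdot\hx\|^2}{\|\hx\|^2}\le\frac{C\sigma^{2d}\log(B/\beta)}{\eta^2n}
\]
with probability at least $1-\beta$, provided that the right-hand side is at most $1/(C|A|)$.
\item Let $A$ have an isolated frequency. Then every $(x,\rho)$ has a companion $(x',\rho')$ in setting \textup{(N)} such that $x'$ has the Fourier magnitudes of $x$ but is not a rotation of $x$, and the following holds. As $\sigma\to\infty$ with $n=o(\sigma^{2d+2})$, the total variation distance between the laws of the two samples tends to zero.
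\end{enumerate}
\end{prop}

For example, let $m=B^\gamma$ with $\frac1{2d-1}<\gamma\le\frac1{2d-3}$ and $d\ge3$. With high probability, $d$ moments suffice and $d-1$ do not. For each such support, the sample complexity as $\sigma\to\infty$ has order exactly $\sigma^{2d}$.

\subsection{Frequency Marching and an Exact Algorithm}
The frequency marching algorithm of~\cite{dbs} starts at frequency $1$ and reaches $k$ through the relation $k-(k-1)-1=0$. One could hope to bypass missing frequencies by using other entries of the moments, in another order. To cover such variants, define a \emph{march} as follows. It starts from a seed set $S\subseteq A$. It may add $k\in A$ to $S$ whenever some relation with entries in $\bar S\cup\{\pm k\}$ contains $k$ and $-k$ unequally often.

\begin{prop}\label{prop:march}
There is $c=c(L)>0$ such that, if $s\ge1$ and $m\le cB/(s\log B)^{L-2}$, then with probability at least $1-B^{-s}$ no march from any seed of size $s$ adds $2s\log B$ or more frequencies.
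\end{prop}

The proof is in Appendix~\ref{app:march}. With two moments and one starting frequency, marching thus reaches only $O(\log B)$ frequencies even when $m=cB/\log^2B$. The relations have to be solved together. Algorithm~\ref{alg:exact} does this by integer linear algebra, a standard tool for torus actions~\cite{torus}.

\begin{algorithm}
\caption{Recovery from exact moments in setting (N)}\label{alg:exact}
\textbf{Input:} $M_1,\ldots,M_d$\qquad\textbf{Output:} $\hx_\est$
\begin{enumerate}
\item Read $\hx[0]=M_1[0]$ and $|\hx[k]|^2=M_2[k,-k]$. This gives $A$.
\item For each relation, compute the phase of the product in~\eqref{eqn:product}. Collect the results in a system $H\vartheta=b\pmod1$ for the phases $\vartheta\in\T^A$. The rows of $H$ are the signed multiplicities of the relations.
\item Compute a Smith normal form $UHV=D$. Set $z_i=(Ub)_i/D_{ii}$ where $D_{ii}\ne0$, and $z_i=0$ elsewhere.
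\item Set $\hx_\est[0]=\hx[0]$ and $\hx_\est[\pm k]=|\hx[k]|\,e(\pm(Vz)_k)$ for $k\in A$. Set all other entries to zero.
\end{enumerate}
\end{algorithm}

\begin{prop}
If $A$ is $K$-stable, Algorithm~\ref{alg:exact} recovers $x$ up to a rotation. For fixed $d$, it uses a number of operations polynomial in $B$.
\end{prop}
\begin{proof}
The true phases solve the system, so it is consistent and $Vz$ solves it as well. The difference of the two solutions has defect zero, and therefore equals $k\mapsto k\alpha$. The matrices $U,V,D$ can be computed in polynomial time~\cite{kb}.
\end{proof}

This guarantee, like~\cite[Proposition~II.2]{dbs}, concerns exact moments. The estimator of Proposition~\ref{prop:stat} is a different one, and we do not know how to compute it efficiently.

\section{2-D MRA over $\SO(2)$}\label{sec:2D}
A real bandlimited image has Fourier--Bessel coefficients $\hx[k,q]$, with $|k|\le B$, $0\le q<Q$ and $\hx[-k,q]=\hx[k,q]^*$. A rotation multiplies the whole row $\hx[k,\cdot]$ by $e^{-\iota k\varphi}$. Let $A$ be the set of $k\in[B]$ whose row is nonzero.

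\begin{prop}
Lemma~\ref{lem:moments} holds for images.
\end{prop}
\begin{proof}
The first moment gives row $0$. The second moment contains the matrix $\hx[k,\cdot]\hx[k,\cdot]^*$, which gives row $k$ up to a single phase. Choose one nonzero entry in each row of $A$. The moments of these entries are those of a 1-D signal with support $A$, which proves the first assertion. For the second, apply the perturbation of Appendix~\ref{app:moments} to the entire row of the isolated frequency.
\end{proof}

Suppose that the coefficients with $k\ge1$ are active independently with a common probability, and that their expected number is $m'$. Then $m=B(1-(1-m'/BQ)^Q)$, so $m\sim m'$ when $m'=o(B)$. The threshold for two moments is again $m'=(B\log B)^{1/3}$, for every radial bandwidth $Q$.

\section{Values of the Thresholds}\label{sec:values}
For $\ell=2,3,5,7$, the value of $f(1)$ is $\frac14,\frac14,\frac{11}{48},\frac{151}{720}$, respectively. Formula~\eqref{eqn:lambda} then gives the following thresholds for $m$.
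\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Moments & Non-uniform, setting (N) & Uniform, setting (U)\\\hline
$2$ & $(B\log B)^{1/3}$ & none\\
$3$ & $(\frac{36}{11}B\log B)^{1/5}$ & $(B\log B)^{1/2}$\\
$4$ & $(\frac{4050}{151}B\log B)^{1/7}$ & $(B\log B)^{1/3}$
\end{tabular}
\end{center}
Non-uniformity helps more for sparse spectra than for full ones. If $m=B^\gamma$ with $\frac13<\gamma\le\frac12$, it lowers the number of moments from four to two.

\section{Outlook: Missing frequencies in cryo-EM}
Two questions remain. The first is algorithmic. Near the threshold the problem is well conditioned, but marching fails and Algorithm~\ref{alg:exact} may amplify errors greatly. Is there a polynomial-time method that tolerates errors of size $B^{-O(1)}$ in the moments?

The second concerns $\SO(3)$, the group of cryo-EM. There, the non-uniform second moment determines generic volumes with at least three shells~\cite{so3}, again by marching. It would be useful to know how many spherical harmonic degrees may be missing. The Clebsch--Gordan rule couples far more frequencies than addition does, so the answer may be quite different.

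\appendices
\section{Proofs of Lemma~\ref{lem:moments} and Proposition~\ref{prop:stat}}\label{app:moments}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
If $(x',\rho')$ has the same moments as $(x,\rho)$, then $\hx'[0]=\hx[0]$ and the Fourier magnitudes agree. Write $\hx'[k]=e(\theta(k))\hx[k]$ on $A$. In the rest of this paragraph, zero indices are omitted from moments and products, and an empty moment equals $1$. In setting (U), the moment indexed by a relation equals $\prod_i\hx[k_i]$. In setting (N), reorder the relation so that all partial sums lie in $[-B,B]$. To do so, append a nonpositive entry when the current sum is nonnegative, and a positive entry otherwise. With $\xi=k_1+\cdots+k_d$,
\begin{equation}\label{eqn:product}
 M[k_1,\ldots,k_d]\,M[k_{d+1},\ldots,k_{2d}]=|r[\xi]|^2\prod_i\hx[k_i]\ne0.
\end{equation}
In both settings $\df\theta=0$. Stability gives $\theta(k)=k\alpha$, which is a rotation.

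Now let $k_0$ be isolated. Let $\nu:\bar A\to\Z$ equal $\pm1$ at $\pm k_0$ and $0$ elsewhere, so that $\nu$ sums to zero over every relation. Put $\hx'[k]=e(t\nu(k))\hx[k]$. Only finitely many rotations fix the coefficient at a second frequency of $A$. Hence $x'$ is not a rotation of $x$ for small $t\ne0$. In setting (U), the first $d$ moments are unchanged.

In setting (N), suppose that $\xi=k_1+\cdots+k_d$ with $k_i\in\bar A$, and set
\[
 r'[\xi]=r[\xi]\,e\big(-t(\nu(k_1)+\cdots+\nu(k_d))\big).
\]
This is well defined, because two such expressions for $\xi$ combine into a relation. Set $r'[\xi]=r[\xi]$ for the other $|\xi|\le dB$. Then $r'[0]=1$ and $r'[-\xi]=r'[\xi]^*$. The functions $e^{\iota\xi\varphi}$, $|\xi|\le dB$, have an invertible Gram matrix in $L^2(\rho)$. So there is a unique trigonometric polynomial $h_t$ of degree at most $dB$ such that $\rho'=(1+h_t)\rho$ has the coefficients $r'$ in this range. It is real by uniqueness, and it tends to zero uniformly as $t\to0$. For small $t$, $\rho'$ is therefore a density, and $(x',\rho')$ has the same first $d$ moments as $(x,\rho)$.
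\end{proof}

The same perturbation applies to the example $A=(B/2,B]\cap\Z$ with $d=2$ and $B\ge3$. Every relation has equally many positive and negative entries, so we can take $\nu(k)=\operatorname{sign}k$. As $A$ contains two consecutive integers, the result is not a rotation.

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
1) Let $\hat\varepsilon'$ be an independent copy of the noise. The Hermite polynomial $\E_{\varepsilon'}\prod_{i\le j}(\hy[k_i]+\iota\hat\varepsilon'[k_i])$ is an unbiased estimate of $M_j[k_1,\ldots,k_j]$, with variance $O(\sigma^{2d})$ for $j\le d$. By the median of means and a union bound, with probability $1-\beta$ all entries are estimated within
\[
 \omega=O\big(\sigma^d\sqrt{\log(B/\beta)/n}\big).
\]
The assumption on $n$ makes $\omega\sqrt{|A|}/\eta$ as small a constant as we wish. Thresholding the estimates of $M_2[k,-k]$ then finds $A$. The magnitudes and $\hx[0]$ are found within $O(\omega)$.

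Each moment in~\eqref{eqn:product} has modulus at least $a^{-d}\eta$, so the phase of each relation is found within $O(\omega/\eta)$. Choose phases on $A$ that minimize the largest discrepancy from these estimates. Their difference from the true phases has defect $O(\omega/\eta)$. Now apply~\eqref{eqn:stable}, with $\zeta=0$.

2) Take the pair constructed above. We use the standard moment bound of~\cite{bnr,abbe}. Let $X$ and $X'$ be the two randomly rotated signals, minus their common mean. Their norms are at most $R=2\|\hx\|$. By Jensen's inequality, the density of $X+\varepsilon$ relative to that of $\varepsilon$ is at least $e^{-R^2/2\sigma^2}$. Expanding both densities in Hermite polynomials gives
\[
 \chi^2(X'+\varepsilon\,\|\,X+\varepsilon)\le e^{R^2/2\sigma^2}\sum_{j>d}\frac{\|\E X^{\otimes j}-\E X'^{\otimes j}\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2d-2}).
\]
For $n$ observations the divergence is $(1+\chi^2)^n-1$, which tends to zero.
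\end{proof}

\section{Counting Isolated Frequencies}\label{app:isolated}
Implicit constants depend only on $L$ and on other fixed parameters. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

We use two standard inequalities~\cite[Section~2.2]{jlr}. Harris's inequality says that decreasing events are positively correlated, and that an increasing and a decreasing event are negatively correlated. For Janson's inequality, let $X$ count the members of a family of sets that lie in $A$. Let $\mu=\E X$, and let $\Delta$ be the sum of $\PP(R\cup R'\subseteq A)$ over ordered pairs of distinct intersecting members. Then
\begin{equation}\label{eqn:janson}
 \PP(X=0)\le e^{-\mu^2/(\mu+\Delta)},\qquad \PP(X\le\mu/2)\le e^{-\mu^2/(8(\mu+\Delta))}.
\end{equation}

On $[0,1]$, the density $f$ is positive, nonincreasing and Lipschitz. Hence
\begin{equation}\label{eqn:lambdabounds}
 \frac{c\,m\,e^{-\Lambda f(1)}}{1+\Lambda}\le\lambda\le m\,e^{-\Lambda f(1)}.
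\end{equation}
We have $m\asymp(B\Lambda)^{1/\ell}$, and $m=m_L$ corresponds to $\Lambda f(1)=\ell^{-1}\log B$. This gives the last assertion of Theorem~\ref{thm:main}; when $\Lambda\le1$, use $m\to\infty$.

By passing to subsequences, we may assume that $\lambda$ has a limit in $[0,\infty]$, and that the inequality
\begin{equation}\label{eqn:sparse}
 \Lambda\le(\log B)^{2L}
\end{equation}
holds either always or never. We assume~\eqref{eqn:sparse} until Appendix~\ref{app:dense}. It implies that $p$, $\Lambda/m$ and $\Lambda^2/m$ tend to zero.

A \emph{representation} of $k\in[B]$ is an $\ell$-element set $R\subseteq[B]\setminus\{k\}$ such that $k=\sum_{a\in R}\pm a$ for some choice of signs. Let $\cR_k$ be the family of these sets. We call $k$ \emph{covered} if $A$ contains one of them.

\begin{lemma}\label{lem:count}
Let $\emptyset\ne T\subseteq W\subseteq[B]$ and $t=|T|$. For the family of representations of elements of $T$ that avoid $W$,
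\[
 \mu=\Lambda\sum_{k\in T}f(k/B)+O(\Lambda t|W|/B),\qquad \Delta=O(t^2\Lambda^2/m).
\]
\end{lemma}
\begin{proof}
Counting lattice points in a polytope shows that $(2B)^\ell f(k/B)/B+O(B^{\ell-2})$ integer tuples in $[-B,B]^\ell$ have sum $k$. Only $O(B^{\ell-2})$ of them have an entry $\pm k$, a repeated absolute value, or a vanishing nonempty subsum. Indeed, each of these conditions is a linear equation that is independent of, or inconsistent with, the equation for the sum. Each remaining tuple gives a representation with a unique choice of signs. Thus
\[
 p^\ell|\cR_k|=\Lambda f(k/B)+O(\Lambda/B).
\]
Similarly, $|\cR_k\cap\cR_{k'}|=O(B^{\ell-2})$ for $k\ne k'$, and $j$ given elements lie in $O(B^{\ell-1-j})$ members of $\cR_k$ for $1\le j<\ell$. These bounds give the formula for $\mu$. Pairs that share $j$ elements contribute $O(t^2B^{2\ell-2-j}p^{2\ell-j})=O(t^2\Lambda^2m^{-j})$ to $\Delta$.
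\end{proof}

\begin{lemma}\label{lem:poisson}
With probability $e^{-\lambda}+o(1)$, all elements of $A$ are covered. With probability $1-e^{-\lambda}+o(1)$, some element is isolated.
\end{lemma}
\begin{proof}
Let $Y$ count the uncovered elements of $A$. For a set $T$ of bounded size, Lemma~\ref{lem:count} and the inequalities of Harris and Janson show that $A\setminus T$ contains no representation of an element of $T$ with probability
\[
 (1+o(1))\prod_{k\in T}e^{-\Lambda f(k/B)}.
\]
This gives $\E(Y)_t\le(1+o(1))\lambda^t$ for each fixed factorial moment. In particular $Y=0$ w.h.p.\ if $\lambda\to0$, and isolated elements are uncovered.

Suppose now that $\lambda$ is bounded away from zero. For the matching lower bound, we must also exclude representations that meet $T$. Discard the sets $T$ that contain both an element and one of its representations. Given $t-1$ entries of $T$, this leaves $O(1)$ choices for the last, so these sets contribute $O(p\lambda^{t-1})=o(\lambda^t)$. The same bound applies to tuples with a repeated entry. For any other $T$, condition on $T\subseteq A$. The expected number of representations of elements of $T$ that lie in $A$ and meet $T$ is $O(m^{\ell-1}/B)=o(1)$. By Harris's inequality, excluding them costs a factor $1-o(1)$. Hence $\E(Y)_t\sim\lambda^t$. So $Y$ is asymptotically Poisson if $\lambda$ has a finite limit, and $Y\ge\lambda/2$ w.h.p.\ if $\lambda\to\infty$.

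If $k\in A$ is uncovered but not isolated, it occurs with a nonzero coefficient in a relation on $j$ distinct frequencies, for some $2\le j\le\ell$. There are $O(B^{j-2})$ candidates for this relation. Given $k\in A$, one is present with probability $O(m^{\ell-1}/B)=o(1)$. This event is increasing and being uncovered is decreasing, so the expected number of such $k$ is $o(\lambda)$. Markov's inequality completes the proof.
\end{proof}

\section{Almost Additive Functions on an Interval}\label{app:blr}
The following deterministic lemma combines self-correction~\cite{blr} with a stability argument in the style of Hyers~\cite{hyers}. Let $I=\{-B,\ldots,B\}$.

\begin{lemma}\label{lem:blr}
For every $\epsilon>0$ there is $\delta\in(0,\epsilon]$ such that the following holds for large $B$. Let $g:I\to\T$ be odd, and suppose that $\tn{\sum_ig(k_i)}\le\delta$ for all but $\delta B^\ell$ of the zero-sum tuples in $I^L$. Then $g$ is within $\epsilon$ of a trivial function at all but $\epsilon B$ points of $[B]$.
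\end{lemma}
\begin{proof}
We use the following observation twice. Let $J$ be an interval of integers with $B\le|J|\le2B+1$. Suppose that $\tn{\psi(a)-\psi(a')}\le\tau$ for all but $\beta B^2$ of the pairs in $J^2$ with $|a-a'|\le B$. Then $\psi$ is within $\tau$ of a constant outside $O(\sqrt\beta B)$ points. Indeed, one of the $\lceil\sqrt\beta B\rceil$ central points of $J$ has at most $\sqrt\beta B$ exceptional partners, and only $O(\sqrt\beta B)$ points of $J$ are farther than $B$ from it.

Fix $0\le h\le B$, and take $a,a'\in[-B,B-h]$ with $|a-a'|\le B$. There are $\Omega(B^{L-3})$ tuples $\mathbf k\in I^{L-2}$ with sum $a'-a$. For all but $O(\delta B^2)$ pairs $(a,a')$, some $\mathbf k$ makes both $(a,-a',\mathbf k)$ and $(a+h,-a'-h,\mathbf k)$ satisfy the assumed inequality. Subtracting, and applying the observation, we find $\Gamma(h)\in\T$ such that
\begin{equation}\label{eqn:Gamma}
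 \tn{g(a+h)-g(a)-\Gamma(h)}\le2\delta
\end{equation}
for all but $O(\sqrt\delta B)$ values $a\in[-B,B-h]$. We take $\Gamma(0)=0$. If $h,h'\ge0$ and $h+h'\le B$, some $a\in[-B,0]$ satisfies~\eqref{eqn:Gamma} for each of $(a,h)$, $(a+h,h')$ and $(a,h+h')$. Therefore
\[
 \tn{\Gamma(h+h')-\Gamma(h)-\Gamma(h')}\le6\delta.
\]

Lift $\Gamma(h)-h\Gamma(1)$ to a real sequence $w(h)$ with $w(0)=0$ and increments of size at most $6\delta$. The quantity $w(h+h')-w(h)-w(h')$ is within $6\delta$ of an integer. It vanishes at $h'=0$ and changes by at most $12\delta$ when $h'$ increases by one. For $\delta<1/24$, its absolute value is therefore at most $6\delta$.

Subtract a linear function so that $w(B)=0$, and let $w_*=\max|w|$. Since $|w(h)+w(B-h)|\le6\delta$, some $h\le B/2$ has $|w(h)|\ge w_*-6\delta$. Then $w_*\ge|w(2h)|\ge2w_*-18\delta$. We conclude that, for some $\alpha$, $\tn{\Gamma(h)-h\alpha}\le18\delta$ for all $h$.

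By~\eqref{eqn:Gamma} and the observation, $g(k)-k\alpha$ is within $20\delta$ of a constant outside $O(\delta^{1/4}B)$ points. As this function is odd, it is within $40\delta$ of some $\zeta\in\{0,\frac12\}$ outside these points. For small $\delta$, some zero-sum tuple avoids them and satisfies the assumed inequality. This gives $\tn{L\zeta}\le(40L+1)\delta$, so $L\zeta=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:stable}
When $|A|\ge2$, a stable set has no isolated frequency. Under~\eqref{eqn:sparse}, Lemma~\ref{lem:poisson} therefore settles the case $\lambda\to\infty$. For bounded $\lambda$, it leaves us to prove that
\begin{equation}\label{eqn:goal}
 \text{w.h.p., if all elements of $A$ are covered, then $A$ is $K$-stable.}
\end{equation}
By~\eqref{eqn:lambdabounds}, we now have $\Lambda f(1)\ge(1-o(1))\log m$ and $m=B^{1/\ell+o(1)}$. Also $|A|\sim m$ w.h.p.

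A relation is \emph{full} if its entries have distinct nonzero absolute values. Let $\df^*\theta\le\df\theta$ be the defect over full relations only. It does not change when a trivial function is added to $\theta$.

\subsection{Most frequencies, at a fixed accuracy}
\begin{lemma}\label{lem:coarse}
For every $\epsilon>0$ there is $\delta_0\in(0,\epsilon]$ such that, w.h.p., every $\theta$ with $\df^*\theta\le\delta_0$ is within $\epsilon$ of a trivial function at all but $\epsilon m$ elements of $A$.
\end{lemma}
\begin{proof}
Write $A=A_0\cup A_1$, where $A_0$ and $A_1$ are independent random sets with inclusion probabilities $p_0=p\Lambda^{-1/(2\ell)}$ and $p_1\sim p$. The parameter $\Lambda$ of $A_0$ is $\sqrt\Lambda\to\infty$. Let $U$ be the set of $k\in[B]$ with no representation in $A_0$. By Lemma~\ref{lem:count}, \eqref{eqn:janson} and Markov's inequality, w.h.p.\ $|U|=o(B)$ and $|A_0|=o(m)$. Fix such an $A_0$, and fix a signed representation in $A_0$ of each $k\notin U$.

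Take $\delta$ from Lemma~\ref{lem:blr} applied with $\epsilon/4$. Let $n_0=\lceil2L^2/\delta\rceil$ and $\delta_0=1/n_0$. For each map $\vartheta:A_0\to n_0^{-1}\Z/\Z$, define $g_\vartheta(k)$ as the signed sum of $\vartheta$ over the fixed representation of $k$. Set $g_\vartheta=0$ on $U\cup\{0\}$, and extend it to an odd function on $I$. There are $n_0^{|A_0|}=e^{o(m)}$ such functions, and none depends on $A_1$. Call a zero-sum tuple \emph{violated} if $\tn{\sum_ig_\vartheta(k_i)}>\delta$. There are two cases.

\emph{(a) More than $\delta B^\ell$ tuples are violated.} All but $o(B^\ell)$ of them have distinct absolute values in $[B]\setminus U$. They give a family of $\Theta(B^\ell)$ sets of size $L$, and any $j\le\ell$ elements lie in $O(B^{\ell-j})$ of these sets. For this family and the random set $A_1$, we have $\mu\asymp m\Lambda$ and $\Delta=O(m\Lambda^2)$. By~\eqref{eqn:janson}, $A_1$ contains one of the sets with probability $1-e^{-\Omega(m)}$.

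\emph{(b) At most $\delta B^\ell$ tuples are violated.} Then $g_\vartheta$ is within $\epsilon/4$ of a trivial function outside a set $E_\vartheta$ of size at most $\epsilon B/4$. By Chernoff's bound, $|A_1\cap(E_\vartheta\cup U)|\le\epsilon m/2$ with probability $1-e^{-\Omega(m)}$.

W.h.p.\ these conclusions hold for all $\vartheta$ at once. Given $\theta$ with $\df^*\theta\le\delta_0$, round its restriction to $A_0$ to some $\vartheta$. Then $\tn{\theta(k)-g_\vartheta(k)}\le L/n_0$ on $A\setminus U$. Every full relation on $A\setminus U$ thus has $\tn{\sum_ig_\vartheta(k_i)}\le(L^2+1)/n_0\le\delta$. This rules out case (a). In case (b), the claim holds outside $A_0\cup E_\vartheta\cup U$.
\end{proof}

\subsection{From most frequencies to all}
For $S\subseteq A$, let $S^\circ$ be the set of covered elements of $S$ that have no representation in $A\setminus S$. Put $D=L^{10}$ and $\kappa=1/(80L\log L)$.

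\begin{lemma}\label{lem:expand}
There is $\gamma\in(0,\frac1{100}]$ such that, w.h.p., every $S\subseteq A$ satisfies
\[
 |S^\circ|\le|S|/D\quad\text{if }m^\kappa\le|S|\le\gamma m,\qquad
 |S^\circ|\le\Big(1-\frac1{8L}\Big)|S|\quad\text{if }|S|<m^\kappa.
\]
\end{lemma}
\begin{proof}
Fix $T\subseteq W\subseteq[B]$ with $|T|=t$ and $|W|=O(m)$. By Lemma~\ref{lem:count} and~\eqref{eqn:janson}, uniformly in $T$ and $W$,
\begin{equation}\label{eqn:tail}
 \PP(\text{no $k\in T$ has a representation in }A\setminus W)\le e^{-t\psi(t)},\qquad
 \frac1{\psi(t)}=\frac{1+o(1)}{\log m}+\frac{Ct}m.
\end{equation}
This event is independent of $A\cap W$. We bound the probability of a counterexample with $s=|S|$, $T=S^\circ$ and $t=|T|$ in three ranges. In the first two, $t\le s<Dt$.

\emph{Large sets: $s\ge m^\kappa$ and $t>m/\log^2m$.} Taking $W=S$, the probability is at most
\[
 \binom Bs p^s2^se^{-t\psi(t)}\le\exp\big(Dt\log(2em/t)-t\psi(t)\big).
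\]
If $\gamma$ is small, then $D\log(2em/t)\le\psi(t)/2$ throughout this range, and the bound is at most $e^{-t/2}$. Its sum over $s$ and $t$ is $o(1)$.

\emph{Intermediate sets: $s\ge m^\kappa$ and $t\le m/\log^2m$.} Here $\psi(t)\sim\log m$. Take a maximal family of disjoint representations of elements of $T$ in $A\setminus T$. Each member meets $S$, so there are at most $Dt$ members. Let $W$ be their union together with $T$. By maximality, the event in~\eqref{eqn:tail} occurs. Summing over $T$ and the family, the probability is at most
\[
 \binom Bt p^t\sum_{j\le Dt}\frac{(Ct\Lambda)^j}{j!}\,e^{-t\psi(t)}
 \le\Big(\frac{em}t\,e^C\Lambda^Dm^{-1+o(1)}\Big)^t\le m^{-(\kappa-o(1))t}.
\]
The last step uses~\eqref{eqn:sparse} and $t>m^\kappa/D$. The sum over $t$ is $o(1)$.

\emph{Small sets: $1\le s<m^\kappa$.} Now $t>(1-\frac1{8L})s$. Each element of $T$ is covered, so it lies in a full relation with at least two frequencies in $S$. Put $u=\lceil s/(2L)\rceil$. We can greedily choose $u$ such relations, each containing a frequency absent from the previous ones. Let $\mathcal E_S$ be the increasing event that $S\subseteq A$ and that $A$ has $u$ relations with these properties.

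Together with $S$, the relations involve $v\le s+(L-2)u\le Ls$ frequencies. Label these frequencies, those of $S$ first. There are at most $(2v)^{Lu}$ ways to write the relations in terms of signed labels. The resulting equations are linearly independent, so they have at most $B^{v-u}$ solutions. Since $m^{L-2}/B=m^{-1+o(1)}$ and $(L+1)\kappa<\frac14$,
\[
 \sum_{|S|=s}\PP(\mathcal E_S)\le Ls\,(2Ls)^{Lu}\,m^s\Big(\frac{m^{L-2}}B\Big)^u\le m^{s-u/2}\le m^{s-s/(4L)}.
\]
The event that more than $(1-\frac1{8L})s$ elements of $S$ have no representation in $A\setminus S$ is decreasing. By~\eqref{eqn:tail}, its probability is at most $2^sm^{-(1-1/(8L)-o(1))s}$. Harris's inequality bounds the probability of a counterexample of size $s$ by $m^{-(1/(8L)-o(1))s}$. The sum over $s\ge1$ is $o(1)$.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose that $|A|\sim m$, that all elements of $A$ are covered, and that the conclusion of Lemma~\ref{lem:expand} holds. If $\df^*\theta\le\tau$, and $\tn{\theta(k)}\le\tau$ at all but $\gamma m$ elements of $A$, then $\|\theta\|_A\le C_1\tau$, where $C_1=C_1(L)\ge1$.
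\end{lemma}
\begin{proof}
Let $S_j=\{k\in A:\tn{\theta(k)}>L^j\tau\}$. If $k$ has a representation in $A\setminus S_j$, then $\tn{\theta(k)}\le\ell L^j\tau+\tau\le L^{j+1}\tau$. Hence $S_{j+1}\subseteq S_j^\circ$.

Let $J$ be the first index with $|S_J|<m^\kappa$. Then $|S_j|\le mL^{-10j}$ for $j\le J$, and $L^J\le Lm^{1/10}$. After at most $8L\kappa\log m+1$ further steps the sets are empty. So $\max_k\tn{\theta(k)}\le L^2m^{1/5}\tau$, and
\[
 \sum_{k\in A}\tn{\theta(k)}^2\le\tau^2\Big(|A|+\sum_{j<J}L^{2j+2}\,mL^{-10j}+L^4m^{\kappa+2/5}\Big)=O(m\tau^2).\qedhere
\]
\end{proof}

\subsection{From a fixed accuracy to every accuracy}\label{app:scale}
We now prove~\eqref{eqn:goal}. The idea is to magnify a small counterexample until Lemma~\ref{lem:coarse} detects it. Bernstein's inequality, applied on a grid of $B^2$ values of $\beta$, shows that w.h.p.
\begin{equation}\label{eqn:expsum}
 \sup_{\beta\in\T}\Big|\sum_{k\in A}e(k\beta)-p\sum_{k\in[B]}e(k\beta)\Big|=o(m).
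\end{equation}
Also $|A\cap[1,B/2]|\sim m/2$ w.h.p. Put $b=\sqrt\gamma/400$ and $\epsilon=\min\{\gamma/2,\,b/(2C_1)\}$, and take $\delta_0$ from Lemma~\ref{lem:coarse}. Assume all the events above, and that all elements of $A$ are covered.

Let $\delta=\df^*\theta$. Subtract from $\theta$ a trivial function that minimizes the distance $\|\cdot\|_A$, and let $h=\|\theta\|_A$. We claim that
\begin{equation}\label{eqn:claim}
 h\le\delta/\delta_0.
\end{equation}
Suppose not. Then $h>0$, and $\delta<\delta_0$ because $h\le\frac12$. Lemmas~\ref{lem:coarse} and~\ref{lem:spread} give $h\le C_1\epsilon\le b$. Let $q=\lceil b/h\rceil$. Then $b\le qh\le2b$ and $q\delta\le\delta_0$.

Let $w:A\to[-\frac12,\frac12]$ be a lift of $\theta$. By Markov's inequality, $|qw(k)|>\frac1{100}$ for at most $(200b)^2|A|\le\gamma m/2$ elements. Lemma~\ref{lem:coarse} applies to $q\theta$ and gives a trivial function $k\beta+\zeta$. Thus, at all but $\gamma m$ elements of $A$,
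\begin{equation}\label{eqn:both}
 |qw(k)|\le\tfrac1{100},\qquad \tn{qw(k)-k\beta-\zeta}\le\epsilon\le\tfrac1{100}.
\end{equation}
At these elements $\tn{k\beta+\zeta}\le\frac1{50}$, so $|\sum_{k\in A}e(k\beta)|\ge0.9m$. Since $|\sum_{k\in[B]}e(k\beta)|\le1/(2\tn\beta)$, \eqref{eqn:expsum} lets us take $\beta$ real with $|\beta|\le0.6/B$. Some $k\le B/2$ satisfies~\eqref{eqn:both}, and $|k\beta|\le0.3$ for this $k$. Hence $\zeta=0$.

Now $|qw(k)-k\beta|\le0.61$ wherever~\eqref{eqn:both} holds. So at these elements $|w(k)-k\beta/q|\le\epsilon/q$ as real numbers. We also have $\delta\le\epsilon/q$. Lemma~\ref{lem:spread}, applied to $\theta(k)-k\beta/q$, and the minimality of $h$ give
\[
 h\le C_1\epsilon/q\le C_1\epsilon h/b\le h/2.
\]
This contradiction proves~\eqref{eqn:claim}, and with it~\eqref{eqn:stable}.

It remains to exclude the change of sign when the defect is small. This is needed only for even $L$, so $\ell\ge3$ is odd. There are $\Theta(B^{\ell-1})$ subsets of $[B]$ of size $\ell$ with a vanishing signed sum. As in Lemma~\ref{lem:count}, this family has $\mu\asymp\Lambda\to\infty$ and $\Delta=o(1)$, so w.h.p.\ $A$ contains one of its members. With a zero appended, it is a relation on which $k\alpha+\frac12$ sums to $\frac12$.

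Suppose that $\|\theta-\theta_0\|_A\le\df\theta/\delta_0$, where $\theta_0$ has $\zeta=\frac12$. Each entry of $\theta-\theta_0$ has size at most $\sqrt{|A|}\df\theta/\delta_0$. Summing over the relation gives $\frac12\le L\sqrt{|A|}\df\theta/\delta_0$. Thus~\eqref{eqn:goal} holds with $K=3L/\delta_0$.

\subsection{Denser supports}\label{app:dense}
Finally, suppose that $\Lambda>(\log B)^{2L}$. Then $\lambda\to0$, and we must show that $A$ is stable w.h.p. Write $A=A'\cup A''$ as a union of independent random sets, where $A'$ has parameter $\Lambda'=\log^2B$ and expected size $m'$. Then $m/m'\ge\log^2B$. By the case already proven, $A'$ is $K$-stable w.h.p. By Lemma~\ref{lem:count} and the second bound in~\eqref{eqn:janson}, w.h.p.\ every $k\in[B]$ has $\Omega(\Lambda')$ representations in $A'$. Fix such an $A'$, with $|A'|\sim m'$.

Let $w_{k,a}\in[0,1]$ be the fraction of the representations of $k$ in $A'$ that contain $a$. A set represents at most $2^\ell$ integers, so
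\[
 \sum_{k\in[B]}w_{k,a}=O\big((m')^{\ell-1}/\Lambda'\big)=O(B/m').
\]
By Chernoff's bound, w.h.p.\ $\sum_{k\in A''}w_{k,a}=O(m/m')$ for all $a\in A'$.

Given $\theta$ on $A$ with defect $\delta$, subtract the trivial function supplied by the stability of $A'$. For $k\in A''$, averaging over representations and using the Cauchy--Schwarz inequality gives
\[
 \tn{\theta(k)}^2\le L\Big(\delta^2+\sum_{a\in A'}w_{k,a}\tn{\theta(a)}^2\Big).
\]
Summing over $k$ yields $\|\theta\|_A=O(\delta)$. The condition on $\zeta$ is inherited from $A'$, since $|A'|\le|A|$. After $K$ is enlarged, Theorem~\ref{thm:main} follows.\hfill$\square$

\section{Proof of Proposition~\ref{prop:march}}\label{app:march}
Let $t=\lceil2s\log B\rceil$, and fix $S\subseteq[B]$ of size $s$. Call $k\in[B]$ a \emph{candidate} for a set $S'$ if $jk$ is a sum of $\ell$ elements of $\bar S'$ for some $1\le j\le L$. A march adds only candidates. A set with at most $s+t\le2t$ elements has at most $N_0=L(4t+1)^\ell$ candidates, and they remain candidates as the set grows.

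Starting from $S$, test new candidates one at a time for membership in $A$, and add those that belong to it. Stop after $t$ additions, or when no untested candidate remains. If some march from $S$ adds $t$ frequencies, so does this procedure. It makes at most $N_0$ tests, and each succeeds with probability $p$ independently of the past. If $c$ is small, the probability of $t$ successes is at most
\[
 (eN_0p/t)^t\le(Ct^{L-2}p)^t\le e^{-t}\le B^{-2s}.
\]
There are at most $B^s$ seeds, and the claim follows.\hfill$\square$

\section{Random Subsets of $\Z_N$}\label{app:ZN}
\begin{theorem}\label{thm:ZN}
Let $N\to\infty$ through the primes, and let $A$ contain each element of $\Z_N$ independently with probability $m/N$, where $m\to\infty$. The probability that every Freiman homomorphism from $A$ to an abelian group extends to a Freiman homomorphism on $\Z_N$ is
\[
 \exp\big(-me^{-m^3/(2N)}\big)+o(1).
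\]
In particular, there is a sharp threshold at $m=(\frac23N\log N)^{1/3}$.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:main} with $L=4$, and with $\Z_N$ in place of $[B]$. The relations are now the equations $a+b=a'+b'$, and no odd extension is made. An element is isolated if its net coefficient in every relation is zero. The trivial functions are $k\mapsto jk/N+\zeta$, with $j\in\Z_N$ and arbitrary $\zeta\in\T$. Three steps change.

\emph{Counting.} A representation of $k$ is a triple $\{a,b,c\}$, not containing $k$, with $k=a+b-c$. There are $N^2/2+O(N)$ of them. The bounds on intersections in Lemma~\ref{lem:count} are unchanged, since $\Z_N$ is a field. So that lemma holds with $\Lambda=m^3/N$ and $f\equiv\frac12$, and $\lambda=me^{-m^3/(2N)}$.

\emph{Lemma~\ref{lem:blr}.} Let $u=e(g)$, with Fourier coefficients normalized so that $\sum_j|\hat u(j)|^2=1$. The hypothesis gives $\sum_j|\hat u(j)|^4\ge1-O(\delta)$. Hence $|\hat u(j)|\ge1-O(\delta)$ for some $j$. So the mean squared distance from $g$ to a trivial function is $O(\delta)$, and Markov's inequality gives the conclusion.

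\emph{Appendix~\ref{app:scale}.} Sums of nontrivial characters over $\Z_N$ vanish, so~\eqref{eqn:expsum} forces $\beta=0$. By~\eqref{eqn:both}, $\zeta$ then has a lift of size at most $\frac1{50}$, and we subtract $\zeta/q$ in place of $k\beta/q$. The step concerning the sign is not needed.

The other steps use only the counting bounds and apply as written. With probability $e^{-\lambda}+o(1)$, therefore, every Freiman homomorphism $A\to\T$ is trivial. With probability $1-e^{-\lambda}+o(1)$, there is an isolated element and $|A|\ge2$. An irrational multiple of the indicator of that element is then a Freiman homomorphism that does not extend, because Freiman homomorphisms on $\Z_N$ are affine.

For general targets, let $G$ be the quotient of $\Z^A$ by the relations. The map $G\to\Z\times\Z_N$ that sends the generator $a$ to $(1,a)$ is onto when $|A|\ge2$. If every Freiman homomorphism to $\T$ is trivial, then every character of $G$ factors through this map. Characters separate points, so the map is an isomorphism. Every Freiman homomorphism on $A$, to any abelian group, is then the restriction of an affine map.
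\end{proof}

\end{document}
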